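\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[nameinlink,capitalize]{cleveref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\Rr}{\mathbb R}
\newcommand{\calY}{\mathcal Y}
\newcommand{\Gam}{\Gamma}
\newcommand{\Lam}{\Lambda}

\title{A Threshold-Free Proof of Sharpness\\ for Nested Sensitivity Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main identification theorem of \citet{Wang2026}. That theorem bounds a counterfactual CDF in a target population when confounding in the source study is limited by an odds ratio $\Gam$ and the shift between the populations by a likelihood ratio $\Lam$, and it asserts that each bound is attained as a whole function. The original proof builds extremal likelihood ratios: it locates thresholds, splits atoms, checks measurability in the covariates, and embeds the result in a joint law. We show that no such ratio has to be built. Both restrictions are governed by one piecewise affine map with slopes $1/k$ and $k$. Composing a CDF with this map changes the mass of every interval by a factor between $1/k$ and $k$, which is exactly what the model allows. The bounding CDFs can therefore be used directly to generate the missing outcomes. The argument has no case distinctions, covers both arms at once, and needs neither bounded outcomes nor uniform overlap.
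\end{abstract}

\section{Introduction}

Suppose that treatment, outcome and covariates are recorded in a source study, and that only covariates are recorded in the population of interest. Two things can go wrong when an outcome distribution is carried from the first to the second. Treatment may be confounded in the source, and units with equal covariates may respond differently in the two populations. \citet{Wang2026} limits the first failure by an odds ratio $\Gam$ and the second by a likelihood ratio $\Lam$. The main identification result of that paper, its Theorem~1, gives sharp bounds on the target CDF $F^T_a$ of each potential outcome $Y^a$.

The delicate part of the theorem is that a single data-generating process attains a bound at every outcome value simultaneously. The original proof assembles this from eight lemmas. It defines an extremal likelihood ratio on each side of a conditional quantile, solves for its value on an atom at that quantile, shows that these choices are measurable in the covariates, and converts the result into a law for the potential outcomes.

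The first simplification made here removes the extremal likelihood ratios. For $k\ge1$ let
\begin{equation}\label{eq:T}
 T^-_k(q)=\max\{q/k,\;1-k(1-q)\},\qquad
 T^+_k(q)=\min\{kq,\;1-(1-q)/k\}.
\end{equation}
These are the familiar bounds on the probability of one event when the likelihood ratio lies in $[1/k,k]$. Their slopes also lie in $[1/k,k]$. Hence, for every CDF $F$, the increments of $T^\pm_k\circ F$ are within a factor $k$ of those of $F$, and the bounds themselves satisfy the likelihood-ratio restriction. It is irrelevant where $F$ crosses the kink of $T^\pm_k$, or whether it jumps over it. Measurability in the covariates is immediate, since we only apply a continuous function to a conditional CDF.

The second simplification concerns the unknown to which this observation is applied. Following \citet{Tan2006} and \citet{DornGuoKallus2025}, we work with the law of $Y^a$ among source units that did not receive treatment $a$. Confounding then becomes the same kind of restriction as outcome shift. This law is also precisely what the source data are missing, so the extremal process is obtained by keeping the observed data and sampling the missing outcomes.

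The complete proof is in \Cref{app:proofs}. It gives the theorem at full strength, together with its corollary on quantile treatment effects (QTEs). The estimation and inference results of \citet{Wang2026} are not revisited.

\section{Literature review and gap}\label{sec:lit}

The odds-ratio restriction is the marginal sensitivity model of \citet{Tan2006}, for which \citet{DornGuo2023} obtain sharp bounds on means. \citet[Section~3.2]{DornGuoKallus2025} use Bayes' rule to rewrite the model as a likelihood-ratio bound between the unobserved and observed outcome laws. Our \Cref{lem:bayes} is this known reformulation, proved again for completeness. The maps \eqref{eq:T} appear in the same paper as the bounds for a binary outcome.

For distribution functions in a single population, the closest work is \citet{MastenPoirierRen2025}, which extends \citet{MastenPoirier2018}. It derives the CDF bounds of the confounding layer and attains them, for arbitrary outcome laws, by constructing explicit latent propensity scores. \citet{FrauenEtAl2023} shift a law by a two-level density on the quantile scale, with separate formulas for continuous and discrete variables. For the transport layer, \citet{AsiaeeEtAl2026} bound means using threshold likelihood ratios with an intermediate value at the threshold. The nested model, its envelopes and the theorem proved below are due to \citet{Wang2026}. We also keep that paper's argument for the validity of the bounds on a single event.

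Composing a CDF with an increasing map of $[0,1]$ is called a probability distortion \citep{Yaari1987}, and \citet{LiuSchiedWang2021} discuss distortions as changes of measure. The principle that a convex lower probability is attained by one measure along a whole chain of events is classical \citep{Shapley1971,HuberStrassen1973}. \Cref{lem:slope} is an elementary instance of these ideas, and we do not claim it as a new fact about distortions.

The earlier attainment proofs that we know for these sensitivity models write down an extremal density or propensity score and then compute the law it produces. Our contribution is to run the argument in the other direction, starting from the claimed CDF and reading admissibility from its slopes. This replaces the threshold and measurable-kernel constructions in Lemmas~4 and~5 of \citet{Wang2026}. The inverse-selection tilts of Lemma~1 there are not needed, and the embedding of Lemma~2 there becomes a direct sampling step.

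\section{Notation and statistical model}\label{sec:notation}

\subsection{Observed data}

Let $P$ be the law of $O=(R,X,RA,RY)$, where $R=1$ marks the source, $R=0$ marks the target, and $A\in\{0,1\}$ is the treatment. Write $P^X_r$ for the law of $X$ given $R=r$, and put
\[
 e_a(x)=P(A=a\mid R=1,X=x),\qquad
 p_a(y,x)=P(Y\le y\mid R=1,A=a,X=x).
\]

\begin{assumption}[Consistency and overlap]\label{ass:basic}
The covariate space is standard Borel, outcomes lie in a closed interval $\calY\subseteq\Rr$, and $Y=Y^A$ in the source. Moreover $0<P(R=1)<1$ and $P^X_0\ll P^X_1$. Versions are fixed so that $e_a(x)$ and $p_a(y,x)$ are measurable in $x$, and for every $x$ we have $0<e_a(x)<1$ and $p_a(\cdot,x)$ is the CDF of a law on $\calY$.
\end{assumption}

Assumption~1 of \citet{Wang2026} implies this one. It further requires a compact $\calY$ and uniform bounds on $e_a$ and $dP^X_0/dP^X_1$.

We use one symbol for a law on $\Rr$ and for its CDF. For two such laws, write
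\[
 H\asymp_k F\quad\text{if}\quad
 k^{-1}F(B)\le H(B)\le kF(B)\ \text{ for every Borel set }B.
\]
By the Radon--Nikodym theorem, this holds if and only if $H\ll F$ and $dH/dF\in[1/k,k]$ $F$-almost everywhere.

\subsection{Primitive sensitivity maps}

Fix $s=(\Gam,\Lam)\in[1,\infty)^2$. With $\ell=e+(1-e)/\Gam$ and $u=e+\Gam(1-e)$, the source maps of \citet{Wang2026} are
\[
 C^-_\Gam(p,e)=\max\{\ell p,\,1-u(1-p)\},\qquad
 C^+_\Gam(p,e)=\min\{up,\,1-\ell(1-p)\}.
\]
Expanding each of the two affine pieces shows that
\begin{equation}\label{eq:C}
 C^\pm_\Gam(p,e)=ep+(1-e)\,T^\pm_\Gam(p).
\end{equation}
The conditional and marginal envelopes are
\[
 b^\pm_{a,s}(y,x)=T^\pm_\Lam\big\{C^\pm_\Gam(p_a(y,x),e_a(x))\big\},\qquad
 \psi^\pm_{a,s}(y)=\int b^\pm_{a,s}(y,x)\,dP^X_0(x).
\]

\subsection{Sensitivity model}

Let $F^S_a(\cdot\mid x)$ and $F^T_a(\cdot\mid x)$ stand for the laws of $Y^a$ given $X=x$ in the source and the target. Let $g_a(y,x)\in[0,1]$ stand for the probability that $A=a$ given $Y^a=y$, $X=x$ and $R=1$. The next two restrictions are Assumptions~2 and~3 of \citet{Wang2026}.

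\begin{assumption}[Source confounding]\label{ass:gamma}
For each $a$ and $P^X_1$-almost every $x$, the quantities $S=F^S_a(\cdot\mid x)$, $F=p_a(\cdot,x)$, $g=g_a(\cdot,x)$ and $e=e_a(x)$ satisfy
\begin{gather}
 g\,dS=e\,dF,\label{eq:bayes}\\
 \Gam^{-1}\le\frac{e/(1-e)}{g/(1-g)}\le\Gam\qquad S\text{-almost everywhere}.\label{eq:odds}
\end{gather}
\end{assumption}

\begin{assumption}[Outcome shift]\label{ass:lambda}
For each $a$ and $P^X_0$-almost every $x$, $F^T_a(\cdot\mid x)\asymp_\Lam F^S_a(\cdot\mid x)$.
\end{assumption}

\begin{definition}[Identified set and admissible processes]
The identified set for arm $a$ comprises the functions $F^T_a(y)=\int F^T_a(y\mid x)\,dP^X_0(x)$ arising from collections $(F^S_a,g_a,F^T_a)_{a=0,1}$ that satisfy \Cref{ass:gamma,ass:lambda}. A joint law of $(R,X,A,Y^0,Y^1)$, with outcomes in $\calY$, is \emph{admissible} if $(R,X,RA,RY^A)$ has law $P$ and its own conditional laws and treatment probabilities form such a collection.
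\end{definition}

\section{Theory}\label{sec:theory}

\subsection{Sharp identification: slopes and process-level sharpness}

The first lemma serves both layers of the model. It says that the laws within a factor $k$ of $F$ have a smallest and a largest CDF.

\begin{lemma}[Bounds and their admissibility]\label{lem:slope}
Let $F$ be a CDF and $k\ge1$.
\begin{enumerate}
\item[(a)] Every CDF $H$ with $H\asymp_kF$ satisfies $T^-_k\circ F\le H\le T^+_k\circ F$.
\item[(b)] Both functions $T^\pm_k\circ F$ are CDFs, and $T^\pm_k\circ F\asymp_kF$.
\end{enumerate}
\end{lemma}

The second lemma puts the confounding restriction in the same form. In it, $M$ plays the role of the law of $Y^a$ among source units with $A\ne a$.

\begin{lemma}[Odds ratios as likelihood ratios]\label{lem:bayes}
Let $F$ and $M$ be laws, let $0<e<1$, and put $S=eF+(1-e)M$. If a measurable $g:\Rr\to[0,1]$ satisfies \eqref{eq:bayes}, then \eqref{eq:odds} holds if and only if $M\asymp_\Gam F$.
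\end{lemma}

Two applications of \Cref{lem:slope}(a) now give the bounds, and two applications of \Cref{lem:slope}(b) attain them. The result is Theorem~1 of \citet{Wang2026}, stated for both arms jointly.

\begin{theorem}[Sharpness of the nested envelopes]\label{thm:main}
Under \Cref{ass:basic}, every $F^T_a$ in the identified set satisfies
\[
 \psi^-_{a,s}(y)\le F^T_a(y)\le\psi^+_{a,s}(y)\qquad\text{for all }y.
\]
For any signs $\sigma_0,\sigma_1\in\{-,+\}$, there is an admissible joint law under which the target CDF of $Y^a$ equals $\psi^{\sigma_a}_{a,s}$ at every $y$, for both $a=0$ and $a=1$. In particular, the functions $\psi^\pm_{a,s}$ are CDFs on $\calY$ and the envelope is sharp as a process.
\end{theorem}

\subsection{Quantile inversion}

Since the two signs may be chosen freely, the QTE bounds follow with no further construction. For $\tau\in(0,1)$ put
\[
 Q^T_a(\tau)=\inf\{y:F^T_a(y)\ge\tau\},\qquad
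 q^\pm_{a,s}(\tau)=\inf\{y:\psi^\mp_{a,s}(y)\ge\tau\}.
\]

\begin{corollary}[Quantile and QTE bounds]\label{cor:qte}
Under \Cref{ass:basic,ass:gamma,ass:lambda}, $q^-_{a,s}\le Q^T_a\le q^+_{a,s}$ and
\[
 q^-_{1,s}-q^+_{0,s}\;\le\;Q^T_1-Q^T_0\;\le\;q^+_{1,s}-q^-_{0,s}.
\]
Each bound is attained, at all $\tau$ simultaneously, by an admissible joint law.
\end{corollary}

\section{Discussion}

A likelihood-ratio bound on the line is a bound on the increments of a CDF, and the envelope maps respect that bound because of their slopes. This is why pointwise bounds are attained as whole functions. The extremal marginal laws are necessarily those of \citet{Wang2026}, since their CDFs are the same. Their densities do have thresholds and intermediate values on atoms, as \Cref{app:audit} illustrates, but the proof never has to find them.

The argument relies on the restrictions being imposed on each potential outcome separately, as in the original theorem. We make no claim about models that restrict the pair $(Y^0,Y^1)$ jointly.

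\appendix

\section{Proofs for sharp identification}\label{app:proofs}

Besides the Radon--Nikodym theorem and the existence of conditional probabilities, we use two textbook facts. A bounded, nondecreasing, right-continuous function vanishing at $-\infty$ is the distribution function of a unique finite measure. A family of CDFs whose value at each $y$ is measurable in $x$ is a Markov kernel.

\begin{proof}[Proof of \Cref{lem:slope}]
(a) Applying $H\asymp_kF$ to $(-\infty,y]$ and to its complement gives
\[
 F/k\le H\le kF,\qquad (1-F)/k\le1-H\le k(1-F)
\]
at every $y$. By \eqref{eq:T}, this is the claim.

(b) The map $T=T^\pm_k$ is continuous and piecewise affine with slopes $1/k$ and $k$, and it fixes $0$ and $1$. Hence $H=T\circ F$ is a CDF, and for $y<z$,
\[
 k^{-1}\{F(z)-F(y)\}\le H(z)-H(y)\le k\{F(z)-F(y)\}.
\]
Thus $H-F/k$ and $kF-H$ are nondecreasing. They are therefore distribution functions of nonnegative measures, which means that $H\asymp_kF$.
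\end{proof}

\begin{proof}[Proof of \Cref{lem:bayes}]
Subtracting \eqref{eq:bayes} from $dS=e\,dF+(1-e)\,dM$ gives $(1-g)\,dS=(1-e)\,dM$. So $F$ and $M$ have densities $g/e$ and $(1-g)/(1-e)$ with respect to $S$, and $M\asymp_\Gam F$ is equivalent to
\[
 \Gam^{-1}\,\frac ge\le\frac{1-g}{1-e}\le\Gam\,\frac ge\qquad S\text{-almost everywhere}.
\]
These inequalities exclude $g=0$ and $g=1$, and division by $g/e$ turns them into \eqref{eq:odds}.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
\emph{Validity.} Because $P^X_0\ll P^X_1$, \Cref{ass:gamma,ass:lambda} both hold at $P^X_0$-almost every $x$. Fix such an $x$, use the notation of \Cref{ass:gamma}, and define $dM=(1-g)\,dS/(1-e)$. By \eqref{eq:bayes}, $S=eF+(1-e)M$, so the nonnegative measure $M$ has mass one. \Cref{lem:bayes} gives $M\asymp_\Gam F$. By \Cref{lem:slope}(a) and \eqref{eq:C},
\[
 C^-_\Gam(F(y),e)\le S(y)\le C^+_\Gam(F(y),e)\qquad\text{for all }y.
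\]
Now apply \Cref{lem:slope}(a) to $F^T_a(\cdot\mid x)\asymp_\Lam S$. Since $T^\pm_\Lam$ is increasing, we obtain $b^-_{a,s}(y,x)\le F^T_a(y\mid x)\le b^+_{a,s}(y,x)$. Integrate over $P^X_0$.

\smallskip
\emph{Attainment.} For each arm define the following functions of $(y,x)$:
\[
 M_a=T^{\sigma_a}_\Gam(p_a),\qquad
 S_a=e_ap_a+(1-e_a)M_a,\qquad
 H_a=T^{\sigma_a}_\Lam(S_a).
\]
By \eqref{eq:C}, $H_a=b^{\sigma_a}_{a,s}$. All three functions are measurable in $x$. By \Cref{lem:slope}(b), for every $x$ they are CDFs in $y$ with
\begin{equation}\label{eq:two}
 M_a\asymp_\Gam p_a,\qquad H_a\asymp_\Lam S_a.
\end{equation}
So they are Markov kernels, and like $p_a$ they are concentrated on $\calY$.

Draw $O$ from $P$ and complete it as follows.
\begin{itemize}
\item If $R=1$, set $Y^A=Y$ and draw $Y^{1-A}$ from $M_{1-A}(\cdot,X)$.
\item If $R=0$, set $A=0$ and draw $Y^0,Y^1$ independently from $H_0(\cdot,X)$ and $H_1(\cdot,X)$.
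\end{itemize}
The observed data still have law $P$. Given $R=1$ and $X=x$, the variable $Y^a$ has law $p_a$ when $A=a$ and law $M_a$ otherwise, so $F^S_a(\cdot\mid x)=S_a(\cdot,x)$. Also $F^T_a(\cdot\mid x)=H_a(\cdot,x)$, and the second relation in \eqref{eq:two} is \Cref{ass:lambda}.

Let $g_a$ be any measurable version of the conditional probability of $A=a$ given $(Y^a,X)$ and $R=1$. For each $y$, both $\int_{(-\infty,y]}g_a(z,x)\,S_a(dz,x)$ and $e_a(x)p_a(y,x)$ are versions of the probability of $\{A=a,\,Y^a\le y\}$ given $X=x$ and $R=1$. Taking $y$ rational shows that \eqref{eq:bayes} holds for $P^X_1$-almost every $x$. \Cref{lem:bayes} and the first relation in \eqref{eq:two} then give \eqref{eq:odds}, so \Cref{ass:gamma} holds.

The joint law is therefore admissible, and its target CDF for arm $a$ is $\int H_a(\cdot,x)\,dP^X_0(x)=\psi^{\sigma_a}_{a,s}$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:qte}]
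Passing to generalized inverses reverses the inequalities of \Cref{thm:main}, which gives the quantile bounds. Subtraction gives the QTE bounds. The signs $(\sigma_1,\sigma_0)=(+,-)$ attain $q^-_{1,s}$ and $q^+_{0,s}$, and the signs $(-,+)$ attain $q^+_{1,s}$ and $q^-_{0,s}$.
\end{proof}

\section{Algebraic audit}\label{app:audit}

This example is not used in the proof. Take $e=0.1$, $\Gam=2$, $\Lam=3/2$, the lower sign, and an observed law $F$ on three points. The construction gives:
\begin{center}
\begin{tabular}{lccl}
\toprule
Law & CDF values & Masses & Mass ratios\\
\midrule
$F$ & $.3,\ .7,\ 1$ & $.3,\ .4,\ .3$ & \\
$M=T^-_2\circ F$ & $.15,\ .4,\ 1$ & $.15,\ .25,\ .6$ & $M/F$: $\frac12,\ \frac58,\ 2$\\[3pt]
$S=.1F+.9M$ & $.165,\ .43,\ 1$ & $.165,\ .265,\ .57$ & \\[3pt]
$H=T^-_{3/2}\circ S$ & $\frac{33}{300},\ \frac{86}{300},\ 1$ & $\frac{33}{300},\ \frac{53}{300},\ \frac{214}{300}$ & $H/S$: $\frac23,\ \frac23,\ \frac{214}{171}$\\
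\bottomrule
\end{tabular}
\end{center}
The ratios lie in $[1/2,2]$ and $[2/3,3/2]$, as required. The intermediate values $5/8$ and $214/171$, which a threshold construction must solve for, are simply chord slopes of $T^-_2$ and $T^-_{3/2}$. The value $86/300$ agrees with the example in Proposition~1 of \citet{Wang2026}.

\begin{thebibliography}{99}

\bibitem[Asiaee et~al.(2026)]{AsiaeeEtAl2026}
Asiaee, A., Pal, S., Beck, C. and Huling, J.~D. (2026).
Sharp bounds for treatment effect generalization under outcome distribution shift.
\emph{Proceedings of the 5th Conference on Causal Learning and Reasoning}. arXiv:2602.09595.

\bibitem[Dorn and Guo(2023)]{DornGuo2023}
Dorn, J. and Guo, K. (2023).
Sharp sensitivity analysis for inverse propensity weighting via quantile balancing.
\emph{Journal of the American Statistical Association} 118, 2645--2657.

\bibitem[Dorn et~al.(2025)]{DornGuoKallus2025}
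Dorn, J., Guo, K. and Kallus, N. (2025).
Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding.
\emph{Journal of the American Statistical Association} 120. Section numbers refer to arXiv:2112.11449.

\bibitem[Frauen et~al.(2023)]{FrauenEtAl2023}
Frauen, D., Melnychuk, V. and Feuerriegel, S. (2023).
Sharp bounds for generalized causal sensitivity analysis.
\emph{Advances in Neural Information Processing Systems} 36. arXiv:2305.16988.

\bibitem[Huber and Strassen(1973)]{HuberStrassen1973}
Huber, P.~J. and Strassen, V. (1973).
Minimax tests and the Neyman--Pearson lemma for capacities.
\emph{Annals of Statistics} 1, 251--263.

\bibitem[Liu et~al.(2021)]{LiuSchiedWang2021}
Liu, P., Schied, A. and Wang, R. (2021).
Distributional transforms, probability distortions, and their applications.
\emph{Mathematics of Operations Research} 46, 1490--1512.

\bibitem[Masten and Poirier(2018)]{MastenPoirier2018}
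Masten, M.~A. and Poirier, A. (2018).
Identification of treatment effects under conditional partial independence.
\emph{Econometrica} 86, 317--351.

\bibitem[Masten et~al.(2025)]{MastenPoirierRen2025}
Masten, M.~A., Poirier, A. and Ren, M. (2025).
A general approach to relaxing unconfoundedness. arXiv:2501.15400.

\bibitem[Shapley(1971)]{Shapley1971}
Shapley, L.~S. (1971).
Cores of convex games.
\emph{International Journal of Game Theory} 1, 11--26.

\bibitem[Tan(2006)]{Tan2006}
Tan, Z. (2006).
A distributional approach for causal inference using propensity scores.
\emph{Journal of the American Statistical Association} 101, 1619--1637.

\bibitem[Wang(2026)]{Wang2026}
Wang, P. (2026).
Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.

\bibitem[Yaari(1987)]{Yaari1987}
Yaari, M.~E. (1987).
The dual theory of choice under risk.
\emph{Econometrica} 55, 95--115.

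\end{thebibliography}

\end{document}
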